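# Cautious Traps: How a Sign Mask Stabilizes Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious optimizer skips every coordinate on which its momentum and the gradient disagree in sign. Polyak momentum avoids strict saddle points from almost every initial state, and we ask whether this survives the mask. It does not, even on quadratics. For every momentum $\beta\in[0.9,1)$, cautious momentum and cautious Adam converge to a nondegenerate saddle from an open set of initializations, for an open set of Hessians $A$. The effective step size is below $17(1-\beta)/\|A\|$. The mask settles into a periodic pattern, which stabilizes the direction of negative curvature by resonance. We also find a one-parameter family of Hamiltonians that cautious momentum dissipates. It shows that the order $1-\beta$ is sharp for traps that are approached slowly, and that generic saddles are avoided at step sizes of order $(1-\beta)^2$. Without genericity, no step size is safe for any positive momentum.

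## 1 Introduction

> **Algorithm 1: cautious gradient descent with momentum (C-GDM)**
>
> `s = beta * s + g`
>
> `w = w - lr * s * (s * g > 0)`

Liang, Chen, Liu and Liu (2024) introduced the cautious mask as a small change to any momentum method. They proved that bounded trajectories of the continuous-time dynamics approach stationary points, and remarked that these are typically local optima in practice. For the unmasked method there is a theorem behind such a remark: Polyak momentum (GDM) converges to a given strict saddle only from a null set of initial states (O'Neill and Wright, 2019).

One would expect the mask to keep this property, since it removes only moves that go uphill to first order. Nor is skipping coordinates harmful in itself, since coordinate descent also avoids strict saddles (Lee et al., 2019). This leads to our question: *can the cautious mask make a saddle attract an open set of initializations?*

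It can. Imagine a slowly moving coordinate that drags two identical coordinates behind it. The twins run slightly ahead, are masked for one step, and start again. This motion is stable and has a period $m$. The difference of the twins is too small to influence the mask, so it obeys a *linear* recursion in which every $m$-th update is skipped. We place the negative curvature in this recursion, next to an oscillator of period close to $m$. The skips then stabilize it, much as vibration stabilizes an inverted pendulum.

Our contributions are the following.

- We construct saddle traps for C-GDM and C-Adam. They work from zero initial momentum, with or without step rescaling, and persist under perturbation of the Hessian.
- We give a family of Lyapunov functions for C-GDM. With the construction, it locates the step size at which slow traps appear within a factor of 34.
- We show that C-GDM has traps in dimension three for every positive momentum and every step size.

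## 2 Theory

We fix the setting in Section 2.1 and state the main result in Section 2.2. Section 2.3 gives the converse, and Section 2.4 shows that its genericity assumption is needed. All proofs are in the Appendix.

### 2.1 Setting

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be $C^2$, let $\beta\in(0,1)$, and put $\gamma=1-\beta$. From an initial state $(w_1,s_0)$, C-GDM iterates

$$
\begin{aligned}
&g_k=\nabla\mathcal L(w_k),\qquad s_k=\beta s_{k-1}+g_k,\\
&P_k=\operatorname{diag}\mathbb I(s_k\circ g_k>0),\qquad w_{k+1}=w_k-\epsilon\,\alpha_kP_ks_k .
\end{aligned}
$$

The *plain* version has $\alpha_k=1$, and the *rescaled* version has $\alpha_k=d/(\operatorname{tr}P_k+1)$.

C-Adam is C-AdamW of Liang et al. without weight decay. It uses the same mask and replaces $s_k$ in the last update by
$$\frac{\gamma s_k}{(1-\beta^k)(\sqrt{\hat v_k}+e)}.$$
Here $e>0$, and $\hat v_k$ is the bias-corrected moving average of $g_1^2,\dots,g_k^2$. The *effective step size* $\bar\epsilon$ is $\epsilon$ for C-GDM and $\epsilon\gamma/e$ for C-Adam.

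A *saddle* is a critical point whose Hessian is nonsingular and has a negative eigenvalue. A nonsingular symmetric matrix is *generic* if its eigenvalues are simple and its eigenvectors have no zero entry. Almost every symmetric matrix is generic.

A run converges *slowly* to $w^*$ if $w_k\to w^*$ and
$$\limsup_{k\to\infty}\|w_k-w^*\|^{1/k}>\lambda_0:=1-\gamma/4 .$$
This is how GDM converges along a direction of small positive curvature.

### 2.2 Cautious Traps

**Theorem 1.** *Let $\beta\in[0.9,1)$ and $\epsilon>0$. Consider C-GDM or C-Adam, plain or rescaled. For every sufficiently large $d$ there is a nonempty open set $\mathcal A$ of symmetric $d\times d$ matrices with the following properties.*

- *Every $A\in\mathcal A$ is nonsingular, has exactly one negative eigenvalue, and satisfies $\bar\epsilon\|A\|<17(1-\beta)$.*
- *If $w^*$ is a critical point of a $C^2$ loss with $\nabla^2\mathcal L(w^*)\in\mathcal A$, then the algorithm converges slowly to $w^*$ from an open set of states $(w_1,s_0)$ that meets $\{s_0=0\}$.*

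These step sizes satisfy $\bar\epsilon\|A\|<1.7$, and the bound tends to zero as $\beta\to1$. On quadratics, the trap can capture almost all of a prescribed initialization.

**Corollary 2.** *In the setting of Theorem 1, run C-GDM with $s_0=0$ and $w_1$ drawn from any fixed distribution. For every $A\in\mathcal A$ and $\delta>0$ there is a $w^*$ such that, on the loss $\frac12(w-w^*)^\top A(w-w^*)$, the run converges to the saddle $w^*$ with probability at least $1-\delta$.*

If the distribution has a density, GDM escapes the same saddle with probability one (O'Neill and Wright, 2019, Theorem 7).

### 2.3 Shifted Hamiltonians

The converse uses one Hamiltonian for each candidate convergence rate $\lambda$. Absorb $\epsilon$ into the loss, and define
$$
\psi(\lambda)=(1-\lambda)\Big(1-\frac\beta\lambda\Big),\qquad
\mathcal H_\lambda(w,s)=w^\top\big(A-\psi(\lambda)I\big)w+\frac{\beta^2}{\lambda}\Big\|s-\frac{1-\lambda}{\lambda}w\Big\|^2 .
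$$
The number $\psi(\lambda)$ is the curvature at which GDM contracts by the factor $\lambda$. At $\lambda=1$ we recover, up to scaling, the usual sum of loss and kinetic energy.

**Theorem 3.** *Run plain C-GDM with $\epsilon=1$ on $\frac12w^\top Aw$, where $\|A\|\le\gamma/2$. For every $\lambda\in[\lambda_0,1]$,*
$$
\mathcal H_\lambda(w_{k+1},s_k)\le\lambda^2\mathcal H_\lambda(w_k,s_{k-1})
-\frac{\beta\gamma}{2}\Big(\|s_k-(1-\lambda)w_k\|^2+\|Aw_k-\psi(\lambda)w_k\|^2\Big).
$$

The dissipated terms force a slow run to align with an eigenvector, after which momentum and gradient have the same signs.

**Theorem 4.** *Let $\mathcal L$ be $C^2$ with $L$-Lipschitz gradient, and let $w^*$ be a critical point with generic Hessian. Run plain C-GDM with any $\beta\in(0,1)$.*

*(a) Suppose $\epsilon L\le(1-\beta)/2$. Every run that converges slowly to $w^*$ has $P_k=I$ for all large $k$. If $w^*$ is a saddle, the initial states of these runs form a null set in $\mathbb R^{2d}$.*

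*(b) Suppose $\epsilon L<(1-\beta)^2/8$, $s_0=0$, and $w^*$ is a saddle. The points $w_1$ from which the run converges to $w^*$, at any speed, form a null set in $\mathbb R^d$.*

The open set $\mathcal A$ contains generic matrices. Hence, for plain C-GDM with $\beta\ge0.9$, the threshold in $\epsilon L$ for slow traps at generic saddles lies between $(1-\beta)/2$ and $17(1-\beta)$.

### 2.4 Traps at Every Step Size

No condition on the step size gives saddle avoidance over the whole class of smooth losses.

**Theorem 5.** *Let $\beta\in(0,1)$, $\epsilon>0$, $L>0$, and let $r\ge2$ be an integer. There is a $C^r$ loss on $\mathbb R^3$ with $L$-Lipschitz gradient for which plain C-GDM with $s_0=0$ converges to a saddle from a nonempty open set of points $w_1$.*

## 3 A Toy Computation

We evaluate the two parts of the trap at $\beta=0.9$, where $m=6$. The numbers are rounded values of formulas (3) and (5) in the Appendix, and no proof uses them.

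A coordinate with $\epsilon=1$ and curvature $1/4$, dragged at unit speed, has the following periodic orbit.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| gradient | 0.245 | 0.207 | 0.147 | 0.081 | 0.026 | −0.005 |
| momentum | 1.150 | 1.243 | 1.265 | 1.219 | 1.123 | 1.006 |
| mask | 1 | 1 | 1 | 1 | 1 | 0 |

Next take a symmetric $2\times2$ Hessian with eigenvalues $-10^{-4}$ and $1.1$, whose top unit eigenvector has squared first entry $0.55$.

**Observation:** Six steps of GDM on this Hessian have spectral radius $1.006$. If the first coordinate skips one of the six updates, the spectral radius falls to $0.996$.

## 4 Related Work

We review cautious methods, saddle avoidance, and the ideas that the proofs borrow.

**Cautious Optimizers.** Liang et al. (2024) prove one-step descent comparisons and, in continuous time, convergence to stationary points. Our results do not contradict these theorems, and Theorem 3 develops their observation that the mask dissipates the Hamiltonian. The closest negative result is due to Chang and Yuan (2025), who give an example in which stochastic gradients make C-Adam fail to converge. Our gradients are exact, and our runs do converge.

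**Saddle Avoidance.** Almost sure avoidance is known for gradient and coordinate descent (Lee et al., 2016, 2019), Polyak momentum (O'Neill and Wright, 2019), randomized coordinate descent (Chen, Li and Li, 2025), and a line-search method (Muşat and Boumal, 2025). These results do not cover a state-dependent mask that switches forever. Once we show that the mask stops switching, Theorem 4 follows the stable manifold approach of this literature.

**Dynamic Stabilization.** Periodic forcing stabilizes the inverted pendulum (Kapitza, 1951) and ion traps (Paul, 1990). In Theorem 1 the loss is fixed and the optimizer generates the periodicity itself. Splitting identical oscillators into synchronous and transverse modes is standard in synchronization theory (Pecora and Carroll, 1998). The alignment argument for Theorem 4 is in the spirit of the Dirichlet quotients of Foias and Saut (1984). Theorem 5 uses stabilization by finitely many bits of feedback, as in Wong and Brockett (1999).

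## 5 Conclusion

The cautious mask can turn a saddle that momentum avoids into one that attracts an open set of initializations. Slow traps at generic saddles appear at step sizes of order $(1-\beta)/L$.

These are worst-case results with exact gradients and constant step size. In Theorem 1 the dimension is not explicit and the negative eigenvalue is small. For C-Adam, the trap lies where gradients are small compared with $e$. Three questions remain open: (1) whether generic saddles can trap C-GDM at a fast rate when $(1-\beta)^2/8\le\epsilon L\le(1-\beta)/2$; (2) whether Theorem 4 holds with rescaling; (3) whether quadratic traps exist in continuous time.

## A Appendix

The appendix has three parts.

- **Traps (A.1–A.3):** the periodic orbit, the resonance, and the proofs of Theorem 1 and Corollary 2.
- **Avoidance (A.4–A.5):** the proofs of Theorems 3 and 4.
- **Arbitrary step sizes (A.6):** the proof of Theorem 5.

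We call a matrix *stable* if its spectral radius is below 1.

### A.1 Periodic Skipping

In the variables $(g_k,s_k)$, all the algorithms of Theorem 1 take the form
$$
g_{k+1}=g_k-\kappa_k\alpha_kN_kP_ks_k,\qquad s_{k+1}=\beta s_k+g_{k+1}. \tag{1}
$$
For C-GDM, $\kappa_k=1$ and $N_k$ is $\bar\epsilon$ times the average Hessian on the segment $[w_k,w_{k+1}]$. For C-Adam, $\kappa_k=(1-\beta^k)^{-1}$, and this matrix is multiplied on the right by $\operatorname{diag}(1+\sqrt{\hat v_k}/e)^{-1}$. The condition $s_0=0$ means $s_1=g_1$.

In A.1–A.3 we assume $\gamma\le0.1$ and set
$$m=\lfloor1.9/\sqrt\gamma\rfloor,\qquad t=-\tfrac12\log\beta,\qquad Y=1+\beta^m.$$
Since $t\le0.527\gamma$, we have
$$m\ge6,\qquad m>1.628/\sqrt\gamma,\qquad m^2t\le1.91,\qquad mt\le0.32 .$$

An unmasked scalar step with curvature $c$ and $\kappa=\alpha=1$ has matrix
$$H_c=\begin{pmatrix}1&-c\\1&\beta-c\end{pmatrix},$$
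which is stable for $0<c<2+2\beta$. Define $D_0=0$, $D_1=1$ and $D_{n+1}=(1+\beta-c)D_n-\beta D_{n-1}$. By Cayley–Hamilton, $H_c^m=D_mH_c-\beta D_{m-1}I$. Put
$$T(c)=\operatorname{tr}H_c^m,\qquad R(c)=cD_m(c),\qquad \tau(c)=\frac{R(c)}{Y-T(c)} .$$
For $c=c(\theta):=1+\beta-2\sqrt\beta\cos\theta$ with $0<\theta<\pi$, we have
$$
D_n=\beta^{\frac{n-1}2}\frac{\sin n\theta}{\sin\theta},\qquad T=2\beta^{m/2}\cos m\theta,\qquad
\tau=\frac{\sin m\theta}{\sin\theta}\cdot\frac{\cosh t-\cos\theta}{\cosh mt-\cos m\theta}. \tag{2}
$$
Differentiating gives the polynomial identity $T'(c)=-mD_m(c)$.

Now let $C$ be symmetric with eigenvalues $c_j$, and let $\omega_j$ be the squared first entries of its orthonormal eigenvectors. Let $M(C)$ be the product of $m$ steps of (1) with $N_k=C$ and $\kappa=\alpha=1$, where only the first coordinate of the first step is masked. If $H$ is the unmasked step, then
$$M(C)=H^m(I+uv^\top),\qquad u=(C\mathbf e_1,0),\quad v=(0,\mathbf e_1).$$
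The lower left entry of $(\Lambda-H_c^m)^{-1}H_c^m$ is $D_m/(\zeta-T)$, where $\zeta=\Lambda+\beta^m/\Lambda$. By the matrix determinant lemma, the eigenvalues of $M(C)$ are those $\Lambda$ for which $\zeta$ is a root of the polynomial
$$
\prod_j\big(\zeta-T(c_j)\big)\Big(1-\sum_j\frac{\omega_jR(c_j)}{\zeta-T(c_j)}\Big). \tag{3}
$$
If $-Y<\zeta<Y$, both roots of $\Lambda^2-\zeta\Lambda+\beta^m$ lie in the open unit disc. So $M(C)$ is stable whenever all roots of (3) lie in $(-Y,Y)$.

**Lemma 6 (resonance).** *There is a symmetric $2\times2$ matrix $C$ with eigenvalues $c_1<0<c_2$ such that $\|C\|<17\gamma$ and $M(C)$ is stable.*

*Proof.* Let $\varphi=mt$, $\theta=(2\pi+\varphi)/m$ and $c_2=c(\theta)$. Then
$$c_2\le\gamma^2+\theta^2\le\gamma^2+(6.61/1.628)^2\gamma<17\gamma.$$
We have $\sin\varphi\ge0.98\varphi$ and $\cosh\varphi-\cos\varphi\le1.01\varphi^2$. Hence (2) gives
$$
\tau_2:=\tau(c_2)\ge\tan\frac\theta2\cdot\frac{0.98}{1.01\varphi}\ge\frac{0.98\pi}{1.01\,m^2t}>1 .
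$$
Choose $\omega\in(0,1/\tau_2)$ so close to $1/\tau_2$ that $(1-\omega)/(1-\omega\tau_2)>m$. Take $\omega_1=1-\omega$ and $\omega_2=\omega$.

At $c_1=0$ we have $T(0)=Y$ and $R(0)=0$. The roots of (3) are then $Y$ and $T(c_2)+\omega R(c_2)$. The second lies in $(-Y,Y)$, because $|T(c_2)|<Y$ and $0<\omega\tau_2<1$. For small $c_1$ both roots remain real and simple. The root near $Y$ satisfies
$$\zeta=T(c_1)+\frac{(1-\omega)R(c_1)}{1-\omega R(c_2)/(\zeta-T(c_2))},$$
so
$$\frac{d\zeta}{dc_1}\Big|_{c_1=0}=D_m(0)\Big(\frac{1-\omega}{1-\omega\tau_2}-m\Big)>0 .$$
For small negative $c_1$, both roots therefore lie in $(-Y,Y)$. ∎

Let $\chi_k=0$ if $m\mid k$, and $\chi_k=1$ otherwise. A coordinate with curvature $a$, dragged at unit speed and masked by $\chi_k$, obeys
$$
g_{k+1}=g_k-a(\chi_ks_k-1),\qquad s_{k+1}=\beta s_k+g_{k+1}. \tag{4}
$$

**Lemma 7 (a self-sustained mask).** *There is an $a\in(0,17\gamma)$ such that $M(a)$ is stable and (4) has an $m$-periodic solution with $\bar s_k>0$ for all $k$, $\bar g_k<0$ for $m\mid k$, and $\bar g_k>0$ otherwise.*

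*Proof.* Let $a_1=c(\pi/m)$ and $b=\beta^{m/2}$. Then $a_1<c_2<17\gamma$. Using $c(\theta)\ge\sqrt\beta\,\theta^2(1-\theta^2/12)$ and $1/b\le\exp(0.32)<1.38$, we also get
$$a_1>2.5\gamma>(1+1/b)\gamma .$$

Every $a\in[\gamma,a_1]$ equals $c(\theta)$ for some $\theta\in(0,\pi/m]$. For such $\theta$,
$$\cosh mt-\cos m\theta=2\sinh^2\tfrac{mt}2+2\sin^2\tfrac{m\theta}2\ge\frac{4m^2}{\pi^2}(\cosh t-\cos\theta).$$
Since $0\le\sin m\theta\le m\sin\theta$, it follows that $0\le\tau(a)\le\pi^2/(4m)<1$. The only root of (3) is $T(a)+R(a)\in(-Y,Y)$, so $M(a)$ is stable.

For $0\le k\le m$ put $F_k=D_k+\beta^kD_{m-k}$. This sequence satisfies the recurrence of $D_k$ for $0<k<m$, and
$$F_0=F_m=D_m,\qquad F_1-(1+\beta-a)F_0+\beta F_{m-1}=Y-T .$$
Therefore
$$
\bar s_k=1+\frac{aF_k}{(1-\tau)(Y-T)},\qquad \bar g_k=\bar s_k-\beta\bar s_{k-1}, \tag{5}
$$
extended periodically, solves (4). Here $\bar s_0=1/(1-\tau)\ge1$, and $\bar s_k>1$ for $0<k<m$. By (4),
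$$\bar g_1>\bar g_2>\dots>\bar g_m=\bar g_1-a .$$

The mean of $\bar g$ is $\gamma$ times the mean of $\bar s$, so $\bar g_1>\gamma$. Thus $\bar g_m>0$ at $a=\gamma$. At $a=a_1$ we have $D_m=0$, $Y-T=(1+b)^2$ and $\beta F_{m-1}=b+b^2$, so
$$\bar g_m=\gamma-\frac{a_1b}{1+b}<0 .$$
At the largest zero of the continuous function $a\mapsto\bar g_m$ on $[\gamma,a_1]$, all of $\bar g_1,\dots,\bar g_{m-1}$ are positive. Any slightly larger $a$ works. ∎

### A.2 Reaching and Keeping the Pattern

The next lemma lets us reach the periodic orbit from zero momentum.

**Lemma 8.** *Define $\sigma_0(c)=0$, $\sigma_1(c)=1$ and $\sigma_{k+1}=(1+\beta-\kappa_kc)\sigma_k-\beta\sigma_{k-1}$. The sequences $(\sigma_k(c))_{k\ge1}$ with $0<c<\gamma$ span a dense subspace of $\ell^1$.*

*Proof.* The matrix $H_c$ is stable on a connected complex neighborhood of $(0,2+2\beta)$. Since $\kappa_k\to1$, the polynomials $\sigma_k(c)$ decay geometrically there, locally uniformly in $c$. Suppose a bounded sequence $(l_k)$ satisfies $\sum_kl_k\sigma_k(c)=0$ for $0<c<\gamma$. By analyticity, the sum vanishes on all of $(0,2+2\beta)$.

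Let $J$ be the tridiagonal operator on $\ell^2$ with diagonal $1+\beta$ and off-diagonal $-\sqrt\beta$, and let $K=\operatorname{diag}(\kappa_k)$. Since $\kappa_k\ge1$, the spectrum of $\mathcal J=K^{-1/2}JK^{-1/2}$ lies in
$$\big[(1-\sqrt\beta)^2/\max_k\kappa_k,\ (1+\sqrt\beta)^2\big]\subset(0,2+2\beta).$$
The polynomials $p_k=\sqrt{\kappa_k/\kappa_1}\,\beta^{-(k-1)/2}\sigma_k$ satisfy the three-term recurrence of $\mathcal J$, so $p_k(\mathcal J)\mathbf e_1=\mathbf e_k$. They are therefore orthonormal for the spectral measure of $\mathbf e_1$.

The series $\sum_kl_k\sigma_k$ is an expansion in the $p_k$ with square-summable coefficients, and it vanishes on the spectrum. Hence every $l_k$ is zero. The Hahn–Banach theorem gives the claim. ∎

Single out two coordinates $z_1,z_2$. The *prescribed masks* equal $\chi_k$ on these coordinates and 1 on all others. The *prescribed signs* are these: every entry of $g_k$ and $s_k$ is strictly positive, except that $g_{k,z_1},g_{k,z_2}<0$ when $m\mid k$. The prescribed signs produce the prescribed masks.

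With the prescribed masks and the corresponding $\alpha_k$, system (1) is linear for given $N_k$. Its *period map* is the product of $m$ steps from a multiple of $m$, taken with $\kappa=1$. We call a pair $(N,g^\circ)$ *admissible with multiplier $\Lambda>0$* if the following hold for $N_k\equiv N$. The matrix $N$ need not be symmetric.

1. $\Lambda$ is a simple eigenvalue of the period map, and all other eigenvalues have smaller modulus.
2. The solution with $g_1=s_1=g^\circ$ has the prescribed signs at all times.
3. At multiples of $m$, its direction converges to an eigenvector for $\Lambda$ whose orbit, with $\kappa=1$, has the prescribed signs.

**Lemma 9 (persistence).** *Let $(N,g^\circ)$ be admissible and let $0<\eta<\Lambda$. There are $\delta,C_0>0$ with the following property. If $\sup_k\|N_k-N\|<\delta$ and $(g_1,s_1)$ is within $\delta$ of $(g^\circ,g^\circ)$, then the solution has the prescribed signs at all times, and*
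$$C_0^{-1}(\Lambda-\eta)^{k/m}\le\|(g_k,s_k)\|\le C_0(\Lambda+\eta)^{k/m}.$$
*Admissibility also persists under small changes of $N$ and of the periodic sequence $\alpha_k$, and the multiplier varies continuously.*

*Proof.* Write a state as $\xi_\parallel v+\xi_\perp$, where $v$ is the eigenvector in condition 3 and $\xi_\perp$ lies in the complementary invariant subspace. Choose a norm on that subspace in which the period map has norm below $\Lambda$.

Fix a narrow cone $\{\|\xi_\perp\|<r\xi_\parallel\}$. Any $m$ steps sufficiently close to the limiting ones map this cone into itself, multiply $\xi_\parallel$ by a factor within $\eta$ of $\Lambda$, and have the prescribed signs along the way.

Choose a multiple $k_0$ of $m$ so large that the reference solution lies in the cone at time $k_0$ and $\kappa_k$ is sufficiently close to 1 for $k\ge k_0$. Continuity handles the first $k_0$ steps, and the cone handles the rest.

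For the last assertion, a simple dominant eigenvalue and its left and right eigenvectors vary continuously. The perturbed left eigenvector is positive on the cone, which gives condition 3. ∎

### A.3 Assembling the Trap

**Proof of Theorem 1.** We first build an admissible block triangular matrix, and then make it symmetric.

*Step 1: a triangular system.* Use a driver coordinate $x$, auxiliary coordinates $1,\dots,n$, and a block $u=(z_1,z_2,y)$. Take $C$ and $a$ from Lemmas 6 and 7. Let $S$ be the symmetric matrix on the block $u$ that equals $a\oplus C$ in the orthonormal basis
$$(1,1,0)/\sqrt2,\qquad(1,-1,0)/\sqrt2,\qquad(0,0,1).$$
For parameters $\rho\ge0$, $h_j\in(0,\gamma)$ and $b_j\in\mathbb R$, define $N$ by
$$
\begin{aligned}
(Ns)_x&=\rho s_x,\qquad (Ns)_j=h_j(s_j-s_x),\\
(Ns)_u&=S\big(s_u-s_x(1,1,1)\big)-\sum_jb_j(s_j-s_x)\,(1,1,0).
\end{aligned}
$$

First take $\rho=0$ and $\alpha_k=1$. The mask $\operatorname{diag}(\chi_k,\chi_k,1)$ on $u$ has the same matrix in the basis above. So the period map is block triangular, with diagonal blocks $H_0^m$, $H_{h_j}^m$, $M(a)$ and $M(C)$. The first has eigenvalues $1$ and $\beta^m$, and the others are stable. Condition 1 holds with $\Lambda=1$.

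For a small $\delta'>0$, start from
$$g^\circ_x=g^\circ_y=\gamma,\qquad g_j^\circ=\gamma+\delta',\qquad g^\circ_{z_1}=g^\circ_{z_2}=\bar s_1 .$$
By induction, the twins remain equal, and
$$g_{k,x}=g_{k,y}=\gamma,\qquad s_{k,x}=s_{k,y}=1-\beta^k,\qquad s_{k,j}-s_{k,x}=\delta'\sigma_k(h_j).$$
Each twin obeys
$$g_{k+1}=g_k-\kappa_k\big[a(\chi_ks_k-1+\beta^k)-f_k\big],\qquad f_k=\delta'\sum_jb_j\sigma_k(h_j).$$

There is a forcing $f^*$ that gives $(g_k,s_k)=(\bar g_k,\bar s_k)$ for all $k\ge2$. Choose $f_1^*$ to make $g_2=\bar g_2$, and for $k\ge2$ set
$$f_k^*=a\beta^k+a(1-\kappa_k^{-1})(\chi_k\bar s_k-1).$$
This sequence is summable. By Lemma 8 we can choose $n$, the $h_j$ and the products $\delta'b_j$ to make $\|f-f^*\|_{\ell^1}$ as small as we wish.

The homogeneous twin equation is exponentially stable, because $M(a)$ is stable and $\kappa_k\to1$. The deviation from $(\bar g_k,\bar s_k)$, $k\ge2$, is therefore uniformly small and tends to zero. Finally, keeping the products $\delta'b_j$ fixed, take $\delta'$ so small that all auxiliary gradients stay positive. The solution has the prescribed signs and approaches a periodic orbit with these signs. Thus $(N,g^\circ)$ is admissible.

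*Step 2: dimension and rescaling.* Add any number of auxiliary coordinates with $b_j=0$, $h_j=\gamma/2$ and $g_j^\circ=\gamma$. They copy $x$ exactly, and they affect the others only through $\alpha_k$.

In the rescaled version, the prescribed $\alpha_k$ is $d/(d-1)$ or $d/(d+1)$, and both tend to 1. By Lemma 9, applied to the original coordinates, their system remains admissible for large $d$. Its multiplier is still 1, because $g_x$ is conserved. The added diagonal blocks are identical, and they are stable for large $d$. So the whole system is admissible.

*Step 3: decay.* Make $\rho$ slightly positive. The pair remains admissible, with $\Lambda$ close to 1. Along the orbit of the dominant eigenvector, $g_x$ is positive and strictly decreasing. Hence $\lambda_0^m<\Lambda<1$.

*Step 4: symmetry.* The matrix $N$ is block lower triangular, with symmetric diagonal blocks $\rho$, $\operatorname{diag}(h_j)$ and $S$. Let $G$ be diagonal, with entries $1,\varepsilon,\varepsilon^2$ on these three blocks. Let $A_0$ be the symmetric matrix that agrees with $GNG^{-1}$ on and below the block diagonal. As $\varepsilon\downarrow0$,
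$$G^{-1}A_0G=N+O(\varepsilon^2),\qquad A_0\to\rho\oplus\operatorname{diag}(h_j)\oplus S .$$
For small $\varepsilon$, the matrix $A_0$ is nonsingular, has exactly one negative eigenvalue, and has norm below $17\gamma$. By Lemma 9, $(G^{-1}A_0G,g^\circ)$ is admissible. Since $G$ preserves signs and commutes with masks, $(A_0,Gg^\circ)$ is admissible too, with multiplier in $(\lambda_0^m,1)$.

All these properties are open. Let $\mathcal A$ be the set of symmetric $A$ with $\bar\epsilon A$ in a small open neighborhood of $A_0$.

*Step 5: the actual iteration.* Let $\nabla^2\mathcal L(w^*)=A\in\mathcal A$. Apply Lemma 9 to $(\bar\epsilon A,Gg^\circ)$, with $\eta$ such that $\lambda_0^m<\Lambda-\eta<\Lambda+\eta<1$. Fix a ball around $w^*$ that contains no other critical point and on which $\bar\epsilon\|\nabla^2\mathcal L-A\|<\delta/2$.

Start near $(w_1,s_0)=(w^*+rA^{-1}Gg^\circ,0)$ with $r>0$ small. Then $(g_1,s_1)/r$ is within $\delta$ of $(Gg^\circ,Gg^\circ)$.

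Suppose inductively that $\|N_j-\bar\epsilon A\|<\delta$ for $j<k$. By Lemma 9 and homogeneity, the true masks through time $k$ are the prescribed ones, and
$$\|(g_j,s_j)\|\le C_0r(\Lambda+\eta)^{j/m}\qquad(j\le k).$$
Summing the steps gives $\|w_j-w^*\|=O(r)$ for $j\le k+1$. Also $\hat v_k=O(r^2)$. Both bounds are uniform in $k$, so $\|N_k-\bar\epsilon A\|<\delta$ if $r$ is small. This closes the induction.

The iterates converge to a critical point in the ball, which must be $w^*$. If the convergence were not slow, then $\beta<\lambda_0$ would give $\limsup\|(g_k,s_k)\|^{1/k}\le\lambda_0$. This contradicts the lower bound in Lemma 9. ∎

**Proof of Corollary 2.** For $w^*=0$ and $s_0=0$, the basin contains a ball $B(w^\circ,r)$. On a quadratic, C-GDM is positively homogeneous in $w_1-w^*$. For $w^*=-Kw^\circ$, the basin therefore contains $B(0,Kr)$. Take $K$ large. ∎

### A.4 The Hamiltonian Inequality

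**Proof of Theorem 3.** Write $\delta=1-\lambda\le\gamma/4$, $\tilde A=A-\psi(\lambda)I$, $w=w_k$, and
$$p=s_k-\delta w,\qquad q=(I-P_k)s_k .$$
The mask gives $q^\top g_k\le0$ and $q^\top s_k=\|q\|^2$. Direct substitution gives
$$
w_{k+1}=\lambda w-(p-q),\qquad
\beta\Big(s_{k-1}-\frac\delta\lambda w\Big)=p-\tilde Aw,\qquad
s_k-\frac\delta\lambda w_{k+1}=\frac{p-\delta q}{\lambda}.
$$
With $E_k^\lambda=\mathcal H_\lambda(w_k,s_{k-1})$, we obtain
$$
E_{k+1}^\lambda-\lambda^2E_k^\lambda=-\lambda\|p\|^2-\lambda\|\tilde Aw\|^2+2\lambda q^\top\tilde Aw+(p-q)^\top\tilde A(p-q)+\frac{\beta^2}{\lambda^3}\|p-\delta q\|^2 .
$$
We have $\lambda\psi(\lambda)w=(\lambda-\beta)(s_k-p)$ and $\psi(\lambda)\ge0$. The last three terms are controlled by
$$
\begin{aligned}
2\lambda q^\top\tilde Aw&\le-2(\lambda-\beta)\,q^\top(s_k-p)=(\lambda-\beta)\big(\|p\|^2-\|q\|^2-\|p-q\|^2\big),\\
(p-q)^\top\tilde A(p-q)&\le\tfrac\gamma2\|p-q\|^2,\\
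\|p-\delta q\|^2&=\|\lambda p+\delta(p-q)\|^2\le\lambda\|p\|^2+\delta\|p-q\|^2 .
\end{aligned}
$$
Since $\lambda^2\ge\beta+\gamma/2$, the total coefficient of $\|p\|^2$ is $-\beta(1-\beta/\lambda^2)\le-\beta\gamma/2$. Since $\beta^2\le\lambda^3$, the coefficient of $\|p-q\|^2$ is at most $-(\gamma-\delta)+\gamma/2+\delta\le0$. The coefficient of $\|q\|^2$ is negative, and that of $\|\tilde Aw\|^2$ is $-\lambda\le-\beta\gamma/2$. ∎

### A.5 Avoidance

We use the stable manifold theorem in the following form (Shub, 1987, Theorem III.7). A hyperbolic fixed point of a $C^1$ diffeomorphism has a neighborhood such that all points whose forward orbits stay in it lie in a $C^1$ embedded disc tangent to the stable subspace.

**Proof of Theorem 4.** Take $\epsilon=1$ and $w^*=0$. Write $A=\nabla^2\mathcal L(0)$ and $X_k=(w_k,s_{k-1})$.

*The mask stops switching.* Consider a run that converges slowly. Then $X_k\to0$ and $X_k\ne0$. Since $g_k=Aw_k+o(\|w_k\|)$, the computation in A.4 gives the inequality of Theorem 3 with an added error $o(\|X_k\|^2)$.

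Call $\lambda\in[\lambda_0,1]$ *regular* if $\psi(\lambda)$ is not an eigenvalue of $A$. All but finitely many values are regular, including $\lambda=1$. For regular $\lambda$ the dissipated terms control $w_k$ and $s_k$, and hence $X_k$. So for some $c_\lambda>0$ and all large $k$,
$$E^\lambda_{k+1}\le\lambda^2E^\lambda_k-c_\lambda\|X_k\|^2 .$$
Thus $E_k^\lambda$ is either eventually negative or eventually nonnegative. In the second case, summing gives $\sum_k\lambda^{-2k}\|X_k\|^2<\infty$.

By slowness, the first case holds for regular $\lambda$ near $\lambda_0$. The second holds for $\lambda=1$, because $E_k^1$ eventually decreases and tends to zero. Let $\lambda_*$ be the supremum of the regular values in the first case. It lies in the closure of both classes. Since
$$|E_k^\lambda-E_k^{\lambda_*}|\le\mathrm{const}\cdot|\lambda-\lambda_*|\,\|X_k\|^2,$$
it follows that $E_k^{\lambda_*}=o(\|X_k\|^2)$.

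Apply the inequality at $\lambda_*$, using $\|X_{k+1}\|=O(\|X_k\|)$. It gives
$$s_k=(1-\lambda_*)w_k+o(\|X_k\|),\qquad Aw_k=\psi(\lambda_*)w_k+o(\|X_k\|).$$
The first relation and $\beta s_{k-1}=s_k-g_k$ give $\|X_k\|=O(\|w_k\|)$. By the second, $\psi(\lambda_*)$ is an eigenvalue of $A$, and $w_k/\|w_k\|$ approaches its pair of unit eigenvectors $\pm v$.

Since $A$ is nonsingular, $\lambda_*<1$ and $\psi(\lambda_*)>0$. Consequently
$$\frac{s_k\circ g_k}{\|w_k\|^2}\to(1-\lambda_*)\psi(\lambda_*)\,v\circ v .$$
By genericity every entry of the limit is positive, so $P_k=I$ for all large $k$.

*Part (a).* For each fixed mask $P$, the map
$$F_P(w,s)=(w-Ps',s'),\qquad s'=\beta s+\nabla\mathcal L(w),$$
is a $C^1$ diffeomorphism. The origin is a hyperbolic fixed point of $F_I$. Each positive eigenvalue of $A$ gives a stable block. Each negative eigenvalue gives multipliers $\lambda_+>1$ and $\lambda_-=\beta/\lambda_+$.

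At a saddle, the local stable disc $W$ is therefore a null set. Every slowly convergent run enters $W$. Its initial state lies in the preimage of $W$ under one of countably many finite compositions of the maps $F_P$, and each such preimage is null.

*Part (b).* Let $\mu=2L/\gamma<\gamma/4$. Suppose two vector sequences satisfy
$$b_0=0,\qquad\|b_k\|\le\beta\|b_{k-1}\|+L\|a_k\|,\qquad\|a_{k+1}-a_k\|\le\|b_k\| .$$
Since $\beta\mu/(1-\mu)+L\le\mu$, induction gives
$$\|b_k\|\le\mu\|a_k\|,\qquad\|a_{k+1}\|\ge(1-\mu)\|a_k\|. \tag{6}$$

Apply (6) to $(a_k,b_k)=(g_k,Ls_k)$. It shows that every run from $w_1\ne0$ that converges to $0$ does so slowly. Such a run therefore eventually stays in $W$.

Let $v$ now be a unit eigenvector for a negative eigenvalue of $A$. The functional
$$l(w,s)=v^\top\big((1-\lambda_-)w-\lambda_-s\big)$$
is a left eigenvector of $DF_I(0)$ for $\lambda_+$, so it vanishes on the stable subspace. Near the origin, $W$ thus lies in the zero set of a $C^1$ function $\Phi$ with $D\Phi(0)=l$.

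Fix a finite sequence of masks, so that $w_1\mapsto X_K$ is a $C^1$ map. Its tangent vectors $(\dot w_k,\dot s_k)$ also satisfy (6). Hence $\dot w_1\mapsto\dot w_K$ is invertible, and $\|\dot s_{K-1}\|\le\frac\gamma3\|\dot w_K\|$. Choosing $\dot w_K=v$ gives
$$l(\dot X_K)\ge\gamma-\gamma/3>0 .$$
So $w_1\mapsto\Phi(X_K)$ has nonzero gradient whenever $X_K$ lies in a small fixed neighborhood of the origin. Its zero set there is null. A countable union over mask sequences completes the proof. ∎

### A.6 A Trap for Arbitrary Parameters

**Proof of Theorem 5.** By rescaling the loss, assume $\epsilon=1$. We first build a trap in $y\in\mathbb R^2$ with a time-dependent gradient $By+h_k$. A third coordinate then serves as a clock.

*Reference sequences.* Let $\hat B$ have eigenvalue $1$ on $(1,1)$ and eigenvalue $-\nu$ on $(1,-1)$, where $\nu=1/100$. Put $B=\eta\hat B$. Below, $o(1)$ refers to $\eta\downarrow0$.

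Divide time into cycles $i=0,1,\dots$ of length $n=\lceil10\gamma/\eta\rceil$, and measure all vectors during cycle $i$ in units of $0.9^i$. In these units let $\bar g_k=(2\gamma/\beta)(1,1)$, except that the first entries at the last three times of each cycle are
$$0,\qquad 3/\beta-2\beta,\qquad 0 .$$
Call the two times with a zero entry *tests*. Let $\bar s_0=0$ and $\bar s_k=\beta\bar s_{k-1}+\bar g_k$. At the two tests the first entry of $\bar s_k$ is $2+o(1)$ and $3+o(1)$, uniformly in $i$.

Let $\bar y_k$ be the sequence tending to zero with steps $-\bar s_k$, except that the first entry of the step is halved at tests. Put $h_k=\bar g_k-B\bar y_k$. In the original units, $\bar y_k$ and $h_k$ are $O(0.9^{k/n})$.

*An invariant region.* Run C-GDM with gradient $By_k+h_k$. Write $\Delta_k=y_k-\bar y_k$ and $\sigma_k=s_k-\bar s_k$, so that
$$g_k=\bar g_k+B\Delta_k,\qquad\sigma_k=\beta\sigma_{k-1}+B\Delta_k .$$
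Let $u=\Delta^{(1)}+\Delta^{(2)}$ and $z=\Delta^{(1)}-\Delta^{(2)}$. We claim that, for small $\eta$, the bounds
$$|u|\le1,\qquad|z|\le1,\qquad\|\sigma\|\le\sqrt\eta$$
pass from the start of one cycle to the start of the next.

While $\|\Delta\|\le5$, we have $\|\sigma\|\le\beta^j\sqrt\eta+5\eta/\gamma$ after $j$ steps of the cycle. Every nonzero entry of $\bar g_k$ is at least $\gamma$, and $\bar s_k\ge\bar g_k$. So only the first coordinate can be masked, and only at a test.

Before the tests, $\Delta_k-(\beta/\gamma)\sigma_{k-1}$ has increments $-(\eta/\gamma)\hat B\Delta_k$. This is Euler's scheme for $\dot\Delta=-\hat B\Delta$ over time $10+o(1)$, with an added error $O(\eta^{3/2})$ per step. The bound $\|\Delta\|\le5$ is therefore maintained, and at the first test
$$|u|\le\exp(-10)+o(1)<\nu/4,\qquad|z|\le\exp(0.1)+o(1)<5/4 .$$

At a test, the first gradient entry is $\eta(u-\nu z)/2$ and the momentum is positive. Let $\varsigma=1$ if this entry is positive at the first test, and $\varsigma=-1$ otherwise.

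The first test changes $\Delta^{(1)}$ by $-\varsigma+o(1)$. After this, $u-\nu z$ has sign $-\varsigma$, so the second test changes $\Delta^{(1)}$ by $\frac32\varsigma+o(1)$. All other changes in these three steps are $o(1)$, and $\|\Delta\|\le5$ throughout. In total, $u$ and $z$ each change by $\varsigma/2+o(1)$.

If $|z|>1/4$ at the first test, then $\varsigma=-\operatorname{sign}z$. In every case the cycle thus ends with $|u|,|z|\le3/4+o(1)$ and $\|\sigma\|=o(\sqrt\eta)$. Dividing by $0.9$ proves the claim. Fix such an $\eta<L/2$. Then $y_k\to0$, with a uniform bound, for an open set of $y_1$.

*The clock.* Choose $\lambda\in(\beta,1)$ so close to 1 that $\lambda^r>0.9^{1/n}$ and $\rho:=\psi(\lambda)<L/2$. Let $\bar x_k$ be the GDM iterates on $\rho x^2/2$, started from $\bar x_1=1$ with zero momentum. By induction, $\bar x_k>0$ and the momentum lies in $[\rho\bar x_k,(1-\lambda)\bar x_k]$. These iterates are never masked, and
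$$\lambda\bar x_k\le\bar x_{k+1}\le(1-\rho)\bar x_k .$$

Let $\phi$ be a smooth bump function supported in $(1-\rho/2,1+\rho/2)$ and equal to 1 near 1. Set
$$h(x)=\sum_kh_k\,\phi(x/\bar x_k).$$
The terms have disjoint supports and $C^r$ norms $O(0.9^{k/n}\lambda^{-rk})$. So $h$ is $C^r$ with compact support, and its derivatives of orders $0$ through $r$ vanish at $0$.

Let $\Theta$ be a smooth, compactly supported function on $\mathbb R^2$ that equals 1 near the origin. Define
$$\mathcal L(x,y)=\tfrac\rho2x^2+\tfrac12y^\top By+a\,\Theta(y)\,h(x)^\top y .$$
For small $a>0$ the gradient is $L$-Lipschitz. The origin is a critical point with Hessian $\rho\oplus B$, so it is a saddle.

Start with $x_1$ near 1 and $y_1/a$ in the open set found above. For small $a$, induction shows that $x_k=x_1\bar x_k$, $h(x_k)=h_k$, $h'(x_k)=0$, and $\Theta=1$ near $y_k$. Thus $y_k/a$ follows the time-dependent iteration exactly, and $(x_k,y_k)\to0$. ∎
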